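# Tight Limits on Variance-Based Exploration in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian reinforcement learning agent can avoid planning over beliefs by reducing its posterior to a mean and a variance for each transition probability. Sorg, Singh and Lewis showed that these statistics can support exploration with polynomial sample complexity. We determine the best that any agent planning from them can do. With $S$ states, $A$ actions, effective horizon $H$, accuracy $\epsilon$ and failure probability $\delta$, the optimal sample complexity in the worst case over priors is
$$\tilde\Theta\big(S^3A^2H^3/(\delta\epsilon^2)\big).$$
The polynomial dependence on $1/\delta$ is therefore a property of the statistics themselves. With $k$ moments, the optimum is $\tilde\Theta\big((SA/\delta)^{1/\lfloor k/2\rfloor}S^2AH^3/\epsilon^2\big)$. We also determine how much a variance-based agent gains from a prior with small support, and show that the original bonus loses a further factor of $H$ even when tuned to the prior.

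## 1 Introduction

A reinforcement learning agent has to decide which of its uncertainties are worth resolving. A prior over environments settles this question in principle, but only through an intractable planning problem over beliefs. A common shortcut is to plan from a few statistics of the posterior.

Sorg, Singh and Lewis (2010) plan in the posterior mean MDP and add a bonus computed from the posterior variances. Their bonus is justified by Chebyshev's inequality, so one coefficient gives optimism under every prior, however correlated. The resulting guarantee is large. For Dirichlet priors, their Theorem 1 and Lemma 5 give $\tilde O(S^5A^3H^8/(\delta\epsilon^3))$ suboptimal steps. Count-based methods need only a logarithmic dependence on $1/\delta$, so one might hope that a better bonus or a sharper analysis would close the gap.

In this work, we show how much of the gap can be closed. Our lower bound applies to every rule that turns posterior moments into a policy, whether or not it uses bonuses or optimism. The idea is that harmless uncertainty can have exactly the same moments as a small chance of a valuable action. An agent that reliably investigates the second must also investigate the first. We match the bound with a new bonus whose analysis makes no assumption on the prior.

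**Table 1: Sample complexity in the worst case over priors.**

| Planning rule | Suboptimal steps |
|---|---|
| Original variance bonus, any coefficient | $\Omega(S^3A^2H^4/(\delta\epsilon^2))$ |
| Best rule using means and variances | $\tilde\Theta(S^3A^2H^3/(\delta\epsilon^2))$ |
| Best rule using $k$ moments | $\tilde\Theta\big((SA/\delta)^{1/\lfloor k/2\rfloor}S^2AH^3/\epsilon^2\big)$ |

## 2 Method

The MDP has $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$ and discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. The transition kernel $P_\theta$ is drawn from a known prior $b_0$. We write $b_t$ for the posterior at time $t$, $E_t$ for expectation given the history, and $P_b$ for the mean kernel under $b$. State–action pairs are denoted by $z$.

Let $V_t$ be the agent's expected discounted return from time $t$, given $\theta$ and the history. Its *loss* is $V^*_\theta(s_t)-V_t$, and step $t$ is a *mistake* if the loss exceeds $\epsilon$. Sample complexity is a bound on the number of mistakes that holds with probability $1-\delta$ over $\theta$ and the trajectory.

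Throughout, $0<\epsilon\le H$ and $0<\delta\le1/2$. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\tilde O$ hides powers of $\log(SAH^2/(\epsilon\delta))$.

### 2.1 Planning from Moments

**Definition 1.** For $k\ge2$, the *summary* of a belief $b$ is the array of moments $E_b[P_\theta(s'|z)^j]$, over all $z$, $s'$ and $j\le k$. A *$k$-moment agent* has two parts.

- Its *rule* maps the reward function and a summary to a deterministic stationary policy. The rule may depend arbitrarily on $S,A,\gamma,\epsilon,\delta$.
- Its *schedule* decides when to apply the rule to the current summary. The agent plans at time 0. Later planning times may be any deterministic function of the prior and the history.

We write $r=\lfloor k/2\rfloor$.

With fixed tie-breaking, both agents of Sorg et al. are 2-moment agents. One plans at every step, and the other plans when a pair becomes known.

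### 2.2 Moment-Based Reward Bonus

For the upper bound we may take $k=2r$ and $r\le\lceil\ln(SA/\delta)\rceil$. Discarding higher moments changes $(SA/\delta)^{1/r}$ by a factor of at most $e$.

Let $N$ be the least power of two above $(C_2SAH^2/(\epsilon\delta))^3$, and set
$$L=5k\ln N,\qquad \omega=N^{-3k},\qquad \beta=C_1(SAL^2/\delta)^{1/r},\qquad \Lambda=\{L,L/2,\dots,L/N\}.$$
Here $C_1$ and then $C_2$ are chosen as large universal constants. For $\lambda\in\Lambda$, define
$$\sigma_b(s'|z)=\big(E_b|P_\theta(s'|z)-P_b(s'|z)|^k\big)^{1/k},\qquad 
u_b^\lambda(z)=\frac1N+\sum_{s'}\frac{\sigma_b(s'|z)^2}{P_b(s'|z)+\lambda}.$$
Let $D_\lambda(p,q)=\|\sqrt{p+\lambda}-\sqrt{q+\lambda}\|_2$, with operations taken coordinatewise. The confidence set $\mathcal C_b(z)$ consists of the distributions $p$ satisfying
$$D_\lambda\big(p,P_b(\cdot|z)\big)^2\le\beta u_b^\lambda(z)\quad\text{for all }\lambda\in\Lambda .$$
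The agent solves
$$\tilde V_b(s)=\max_a\Big[R(s,a)+\gamma\max_{p\in\mathcal C_b(s,a)}p\cdot\tilde V_b\Big].\tag{1}$$
This is planning in the mean MDP with the bonus $\gamma\max_{p\in\mathcal C_b(z)}(p-P_b(\cdot|z))\cdot\tilde V_b$. It uses only the summary.

> **Algorithm 1: Moment Bonus Algorithm**
>
> Follow the greedy policy of the latest solution of (1). Solve (1) at time 0, and again whenever either event occurs:
>
> 1. The visit count of a pair reaches one of $2,4,\dots,N$.
> 2. The posterior variance of a transition probability, which had a value $v>\omega$ at the latest plan, is now at most $v/4$.

## 3 Sample Complexity

A union bound over all plans would cost a polynomial factor. We avoid it with a Chebyshev bound that is uniform in time. We repeatedly use Ville's inequality: a nonnegative supermartingale satisfies $\Pr(\sup_tZ_t\ge x)\le EZ_0/x$.

**Lemma 1 (Coverage).** *With probability at least $1-\delta/5$, $P_\theta(\cdot|z)\in\mathcal C_{b_t}(z)$ for all $z$ and $t$.*

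*Proof.* Fix $z$ and $\lambda$. Put $Y=\sqrt{P_\theta(\cdot|z)+\lambda}$, $c_t=\sqrt{P_{b_t}(\cdot|z)+\lambda}$ and $u_t=u^\lambda_{b_t}(z)$. Since
$$(\sqrt{X+\lambda}-\sqrt{\mu+\lambda})^2\le(X-\mu)^2/(\mu+\lambda),$$
Minkowski's inequality in $L^r$ gives $(E_t\|Y-c_t\|^k)^{1/k}\le\sqrt{u_t}$.

Fix an integer power of two $\ell$, and let $\tau$ be the first time that $\sqrt{u_t}\le\ell$. Let $x=\sqrt\beta/6\ge1$. By Markov's and Ville's inequalities, except with probability $2x^{-k}$,
$$\|Y-c_\tau\|\le x\ell\quad\text{and}\quad E_t\|Y-c_\tau\|^k\le(x\ell)^k\ \text{ for all }t\ge\tau.$$
Whenever $\ell/2<\sqrt{u_t}\le\ell$, the triangle inequality in conditional $L^k$ gives $\|c_t-c_\tau\|\le\ell+x\ell$. Hence $\|Y-c_t\|\le3x\ell\le\sqrt{\beta u_t}$.

Since $1/N\le u_t\le2SN$, only $O(SAL^2)$ triples $(z,\lambda,\ell)$ are needed. A union bound completes the proof. □

The next two lemmas and Theorem 1 are proved in the Appendix. Let $n_t$ be the largest power of two not exceeding both $N$ and the number of earlier visits to $z_t$, with $n_t=1$ if there were none. Put
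$$\lambda_t=L/n_t,\qquad I_t=E_t\,D_0\big(P_\theta(\cdot|z_t),P_{b_t}(\cdot|z_t)\big)^2 .$$

**Lemma 2 (Width).** *With probability at least $1-\delta/5$, the following holds for every $t$, where $\tau\le t$ is the latest planning time. We have $u_{b_\tau}^{\lambda_t}(z_t)\lesssim S\lambda_t$. If $k=2$, we also have $u_{b_\tau}^{\lambda_t}(z_t)\lesssim I_t+1/N$.*

**Lemma 3 (Budgets).** *Each of the following holds with probability at least $1-\delta/5$.*

*(a) Algorithm 1 plans $O(S^2AL^2)$ times.*

*(b) If the prior is supported on at most $3^d$ MDPs, where $d\ge1$, then $\sum_tI_t\lesssim dL$.*

**Theorem 1 (Upper bound).** *For every prior, with probability at least $1-\delta$, the number of mistakes made by Algorithm 1 is*
$$\tilde O\left(\Big(\frac{SA}{\delta}\Big)^{1/r}\frac{S^2AH^3}{\epsilon^2}\right).$$
*If $k=2$ and the prior is supported on at most $3^d$ MDPs, the same algorithm also has sample complexity*
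$$\tilde O\left(\frac{d\,SAH^3}{\delta\epsilon^2}+\frac{S^2AH^2}{\epsilon}\right).$$

Our main result is that no other use of the moments does better. All lower bounds assume $S\ge24$, $A\ge2$, $\epsilon\le cH$ and $\delta\le c$.

**Theorem 2 (Lower bound).** *Let $k\ge2$ and $1\le d\le S^2A$ be integers. For every $k$-moment agent, at least one of the following holds.*

*(i) On some finitely supported prior, it makes infinitely many mistakes with probability greater than $\delta$.*

*(ii) There is a prior on at most $(k+1)^d$ MDPs, all with the same optimal action-value function, on which with probability at least $3/4$ it makes at least*
$$c\,d\,\Big(\frac{SA}{\delta}\Big)^{1/r}\frac{H^3}{\epsilon^2}$$
*mistakes.*

The proof is in Section 5. Taking $d=S^2A$ gives the last two rows of Table 1. In particular, no fixed number of moments permits a polylogarithmic dependence on $1/\delta$. Since $c$ does not depend on $k$, no number of entrywise moments permits a linear dependence on $S$.

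The theorems also measure the benefit of a structured prior. For 2-moment agents that avoid (i), the optimal cost on priors with $3^d$ atoms is $\tilde\Theta(d\,SAH^3/(\delta\epsilon^2))$ whenever $\max(1,S\delta\epsilon/H)\le d\le S^2A$. Three candidate MDPs can force $\Omega(SAH^3/(\delta\epsilon^2))$ mistakes, even though they agree on the optimal value of every action.

## 4 Comparison Methods

The closest earlier upper bound is that of Sorg et al. (2010). Their theorem is stated through a prior-dependent convergence rate, and assumes that sampling one pair does not slow learning at another. Theorem 1 needs neither ingredient, though it treats only known rewards.

The closest negative result is due to Kolter and Ng (2009), who show that bonuses decaying like $n^{-p}$ with $p>1/2$ fail to be PAC. That result concerns a decay rate in the visit count. Theorem 2 concerns all functions of the moments, under correctly specified priors.

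For unrestricted agents, Lattimore and Hutter (2012) prove a lower bound of order $SAH^3\epsilon^{-2}\log(1/\delta)$. Ma and Lee (2025) obtain the upper bound $\tilde O(SAH^3/\epsilon^2+S^2AH^2/\epsilon)$ using counts. They extend it to a restricted class of priors whose uncertainty decays like $n^{-1/2}$. Theorem 2 shows that no 2-moment agent has such a guarantee for all priors: for small $\epsilon$, it loses a factor of $S^2A/\delta$, up to logarithms.

Several ingredients of our proofs are borrowed.

- The persistent high- and low-reward states come from Lattimore and Hutter (2012).
- Paired perturbations are standard in distribution testing (Paninski, 2008) and reward-free lower bounds (Jin et al., 2020).
- Moment matching is classical. Honda and Takemura (2011) use it for bandit policies based on empirical reward moments, and Megow et al. (2026) use it for search lower bounds.
- Equation (1) is optimistic planning as in Strehl and Littman (2008).
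- The total-variance argument follows Azar et al. (2012) and Lattimore and Hutter (2012).
- Charging confidence widths to information gain follows Lu and Van Roy (2019).
- Lemma 3(a) uses the argument behind Dubins' upcrossing inequality.

## 5 Lower-Bound Results

We first build the environment that proves Theorem 2. We then examine three natural ways of strengthening the agent.

### 5.1 Ring Environment

The environment has a corridor length $K$, which equals 1 except in Theorem 3. Set
$$n=\Big\lfloor\frac S{2K}\Big\rfloor,\quad m=\Big\lfloor\frac S8\Big\rfloor,\quad M=n(A-1),\quad \phi=\frac KH,$$
$$g=\frac{40K\epsilon}H,\quad\Delta=128g,\quad\rho=\frac{9\delta}M,\quad \eta=\Delta\min\{1,40\rho^{1/(2r)}\}.$$
Our assumptions ensure that $\Delta\le1/2$ and $\rho\le1/16$.

There are $n$ *sites* on a ring, and the agent starts at the first. Each site is the first state of a corridor of $K$ states. In a corridor state there are two kinds of action.

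- Action 0 pays $1/2$ and moves to the next site.
- Any other action is a *pull*. It pays $1/2-g$, advances along the corridor with probability $\phi$, and otherwise stays in place.

Advancing from the last state of a corridor is an *exit*. The $M$ pairs formed by a last corridor state and a nonzero action are the *arms*.

An exit leads to one of $4m$ *outcome states*, arranged in $m$ blocks. The four states in a block pay $1,1,0,0$. Under every action, an outcome state stays in place with probability $\gamma$ and otherwise returns to the first site. Unused states are unreachable.

Only the destinations of exits are unknown. An exit through arm $\alpha$ enters the states of block $j$ with probabilities
$$\frac1{4m}\big(1+x_{\alpha j},\ 1-y_{\alpha j},\ 1+y_{\alpha j},\ 1-x_{\alpha j}\big).$$
We call $(\alpha,j)$ a *cell*. Each transition probability involves at most one parameter. The summary therefore depends only on the first $k$ moments of each $x_{\alpha j}$ and each $y_{\alpha j}$ separately.

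The *bias* of an arm is the probability of exiting to reward 1 minus the probability of exiting to reward 0. It equals $\frac1{2m}\sum_j(x_{\alpha j}-y_{\alpha j})$.

**Lemma 4 (Values).** *If every bias is zero, then $Q^*$ does not depend on the parameters, and the loss is $g$ times the expected discounted number of future pulls. If an arm has bias at least $\Delta/4$, then $V^*\ge H/2+gH$ at its site.*

*Proof.* Always taking action 0 has value $H/2$ in corridors and $H/2\pm w$ in outcome states, where $w=1/(2(1-\gamma^2))\ge H/4$. With zero biases, each pull has advantage exactly $-g$ against this value function, and every other action has advantage zero. This proves the first claim.

For the second, play the arm's action from its site until the exit, and action 0 thereafter. The exit time $\tau$ has mean $H$, so $E\gamma^\tau\ge\gamma^H\ge1/4$. The value is at least $H/2-gH+\Delta H/64=H/2+gH$. □

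Call a distribution on a finite set $\mathcal X$ *flat* if every point has mass at least $1/(8|\mathcal X|)$.

**Lemma 5 (Hidden tails).** *There is a set $\mathcal X\subset[-\eta,\eta]$ with at most $2r+1$ points and the following property. Every flat $\nu$ on $\mathcal X$ shares its first $2r+1$ moments with a distribution $\tilde\nu$ on $\mathcal X\cup\{\pm\Delta\}$ that gives each of $\pm\Delta$ mass at least $\rho$.*

*Proof.* If $\eta=\Delta$, take $\mathcal X=\{\pm\Delta\}$ and $\tilde\nu=\nu$.

Otherwise take the points $x_i=\eta i/r$ for $-r\le i\le r$, with Lagrange polynomials $\ell_i$. Writing $[x]$ for a unit point mass, set
$$\tilde\nu=\nu+\rho\Big([\Delta]+[-\Delta]-\sum_i\big(\ell_i(\Delta)+\ell_i(-\Delta)\big)[x_i]\Big).$$
The added signed measure annihilates polynomials of degree at most $2r$. It is symmetric, so it also annihilates $x^{2r+1}$. Moreover,
$$|\ell_i(\pm\Delta)|\le\frac{(2\Delta r/\eta)^{2r}}{(r+i)!\,(r-i)!}\le\Big(\frac{2e\Delta}\eta\Big)^{2r}=\frac{(e/20)^{2r}}\rho .$$
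Each point loses mass at most $2(e/20)^{2r}\le1/(8(2r+1))$, so $\tilde\nu$ is nonnegative. □

We now define the *decoy prior*. Let $d'=\min(d,Mm)$, and partition the cells into $d'$ groups of size at most $2Mm/d'$. Each group receives an independent parameter $\zeta$, uniform on $\mathcal X$. In all cells of that group, $x=y=\zeta$.

Every bias is zero under this prior, so there is nothing useful to learn. The posterior remains a product over groups and changes only at exits.

Call a cell flat if the posterior of its parameter is flat. Call a decoy posterior *ambiguous* if at least $M/3$ arms each have at least $m/4$ flat cells.

**Lemma 6 (Twin prior).** *Every ambiguous posterior has the same summary as a finitely supported prior under which, with probability at least $3\delta$, some arm has bias at least $\Delta/4$.*

*Proof.* Choose disjoint events $E_\alpha$, one per arm, each of probability $\rho$. Consider a cell $(\alpha,j)$ with posterior $\nu$.

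If the cell is not flat, draw $x=y$ from $\nu$. If it is flat, set $(x,y)=(\Delta,-\Delta)$ on $E_\alpha$. Off $E_\alpha$, draw
$$x\sim\frac{\tilde\nu-\rho[\Delta]}{1-\rho},\qquad y\sim\frac{\tilde\nu-\rho[-\Delta]}{1-\rho}.$$
Both marginals are then $\tilde\nu$, so the summaries agree.

An arm with at least $m/4$ flat cells has bias at least $\Delta/4$ on its event. These events have total probability at least $M\rho/3=3\delta$. □

**Lemma 7 (Ambiguity persists).** *Let $J=\lceil d'/(2048\eta^2)\rceil$. Under the decoy prior and any agent, with probability at least $7/8$, every posterior before the $J$th exit is ambiguous.*

*Proof.* Each exit reveals, for one group, a sign $\xi\in\{\pm1\}$ with mean $\zeta$. Draw an infinite sequence of these signs for every group in advance, and let $n_0=1/(256\eta^2)$.

Call a group *atypical* if $|\sum_{i\le l}(\xi_i-\zeta)|>1/(2\eta)$ for some $l\le n_0$. By Kolmogorov's maximal inequality, this has probability at most $4\eta^2n_0=1/64$. With probability at least $7/8$, at most $d'/8$ groups are atypical.

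For a typical group with $l\le n_0$ observations, every $x\in\mathcal X$ satisfies
$$\Big|\sum_{i\le l}\ln(1+x\xi_i)\Big|\le\eta\Big|\sum_{i\le l}\xi_i\Big|+l\eta^2\le\frac12+2n_0\eta^2<1 .$$
Its posterior masses are thus at least $e^{-2}/|\mathcal X|$, so it is flat.

Before the $J$th exit, at most $d'/8$ groups have more than $n_0$ observations. Hence at most $d'/4$ groups are not flat, and they contain at most half the cells. At most $2M/3$ arms can then have more than $3m/4$ non-flat cells. □

*Proof of Theorem 2.* Take $K=1$. Suppose the rule maps the summary of some ambiguous posterior to a policy that takes action 0 at every site. Run the agent on the twin prior. It circles the ring and learns nothing, so replanning never changes its policy. Its value is always $H/2$. By Lemmas 4 and 6, with probability at least $3\delta$ it makes a mistake on every lap. This is (i).

Otherwise, every ambiguous summary yields a policy that pulls at some site. Run the agent on the decoy prior.

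*Many pulls occur.* Between exits the summary is constant, so the policy changes at most once. While all posteriors so far have been ambiguous, another exit therefore occurs almost surely. By Lemma 7, $J$ exits occur with probability at least $7/8$.

Each pull exits independently with probability $1/H$. By Markov's inequality, the first $\lfloor JH/8\rfloor$ pulls contain $J$ exits with probability at most $1/8$. So with probability at least $3/4$, the $J$th exit occurs and takes more than $JH/8$ pulls.

*Many of the pulls are mistakes.* Divide these pulls into maximal runs of consecutive time steps. A run ends with an exit or a policy change, so there are at most $2J$ runs.

Let $W=\lceil H/32\rceil$, and consider a pull at time $t$ followed by at least $W-1$ more in its run. The agent is deterministic. For $j<W$, it therefore pulls at time $t+j$ whenever the preceding $j$ pulls do not exit, which has conditional probability $\gamma^j$. Its loss at time $t$ is at least
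$$g\sum_{j<W}\gamma^{2j}\ge g\cdot\frac H{32}\cdot\frac{15}{16}>\frac87\epsilon.\tag{2}$$
At most $2J(W-1)\le JH/16$ pulls are not of this kind. The number of mistakes is therefore at least
$$\frac{JH}{16}\gtrsim\frac{d'H}{\Delta^2\rho^{1/r}}\gtrsim d\Big(\frac{SA}\delta\Big)^{1/r}\frac{H^3}{\epsilon^2}.$$
The decoy prior has at most $(k+1)^d$ atoms, and they share $Q^*$ by Lemma 4. This is (ii). □

### 5.2 Covariances, Randomization and Tuning

Giving the agent the full covariance matrix does not remove the factor $1/\delta$.

**Corollary 1.** *Suppose the rule receives all mixed moments of the kernel's entries of total degree at most $k$, and $(SA/\delta)^{1/r}\ge C$. The worst-case sample complexity is still $\Omega\big((SA/\delta)^{1/r}SAH^3/\epsilon^2\big)$.*

*Proof.* Use $K=m=1$ and $d'=M$, but set $x=-y=\zeta$ for each arm. The arm's bias is now $\zeta$. The hypothesis gives $\eta\le g/2$, so every pull in the decoy has advantage at most $-g+\eta/4\le-7g/8$. Lemma 7 is unchanged, and the slack in (2) absorbs the factor $7/8$.

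For the twin, keep the parameters independent and replace each flat $\nu$ by $\tilde\nu$. All mixed moments of degree at most $k$ agree. Some arm has bias $\Delta$ with probability at least $1-(1-\rho)^{M/3}>\delta$. The preceding proof now applies. □

A randomized agent could try pulling so rarely that its loss stays below $\epsilon$. Corridors of logarithmic length defeat this strategy.

**Theorem 3 (Randomized policies).** *Suppose the rule maps summaries to stochastic stationary policies and is applied at every step. Let*
$$B=(SA/\delta)^{1/r}S^2AH^3/\epsilon^2,\qquad K=\lceil\log_2(4SB)\rceil,$$
*and assume $\min(S,H,H/\epsilon)\ge CK$. On some finitely supported prior, the agent makes at least $cB/K^5$ mistakes with probability greater than $\delta$.*

Finally, one could tune the bonus separately for each prior. For the original form of bonus, a single prior defeats every tuning.

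**Theorem 4 (Tuned bonuses).** *There is one prior and reward function with the following property. Let $F$ be any nondecreasing function, and let the agent plan in the mean MDP with bonus*
$$F\Big(\sum_{s'}\operatorname{Var}_bP_\theta(s'|z)\Big),$$
*on any schedule. With probability greater than $\delta$, it makes at least $cS^3A^2H^4/(\delta\epsilon^2)$ mistakes.*

The bonus of Sorg et al. is the case $F(v)=\beta_P\sqrt v$. Both theorems are proved in the Appendix.

## 6 Conclusion

Posterior means and variances suffice for exploration under every prior, at an optimal worst-case cost of $\tilde\Theta(S^3A^2H^3/(\delta\epsilon^2))$ mistakes. Additional moments reduce the cost at a rate that we have determined up to logarithms. Reaching count-based rates requires either a restriction on the priors or a rule that sees more than entrywise moments. For rules that see mixed moments, our upper and lower bounds still differ by a factor of $S$.

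## A Technical Proofs

We use two standard inequalities. First, $\mathrm{KL}(p\|q)\ge D_0(p,q)^2$. Second, the mean $\hat p$ of $n$ independent Bernoulli($p$) variables satisfies Chernoff's bound $\Pr(n\,\mathrm{KL}(\hat p\|p)>L)\le2e^{-L}$.

**Lemma 8.** *Let $\xi_t\in[0,2]$ be adapted to a filtration $(\mathcal F_t)$, with $E[\sum_{j\ge t}\xi_j\mid\mathcal F_t]\le U$ for all $t$. Then $\sum_t\xi_t\lesssim(U+1)L$ with probability at least $1-\delta/5$.*

*Proof.* Cut time into consecutive blocks, ending each as soon as its sum exceeds $2U$. Each block has sum at most $2U+2$. By Markov's inequality, each is completed with conditional probability at most $1/2$. Thus $\lceil\log_2(5/\delta)\rceil$ blocks are completed with probability at most $\delta/5$. □

*Proof of Lemma 2.* Let $G$ be the event that, for some $z$, $s'$ and $n\in\{2,4,\dots,N\}$, the frequency $\hat p$ of $s'$ in the first $n$ visits to $z$ satisfies
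$$\big|\sqrt{\hat p}-\sqrt{P_\theta(s'|z)}\big|>\sqrt{L/n}.$$
Then $\Pr(G)\le2S^2A|\Lambda|e^{-L}\le\omega\delta/5$. By Ville's inequality, with probability at least $1-\delta/5$, the conditional probability of $G$ given the history never exceeds $\omega$. Assume this holds.

Fix $t$ and $s'$. Write $\lambda=\lambda_t$ and $X=P_\theta(s'|z_t)$. Let $\hat p$ be the frequency in the first $n_t$ visits, taking $\hat p=0$ if $n_t=1$, and put $w=\hat p+\lambda$. By the first replanning condition, $\hat p$ is already known at time $\tau$.

For $i\in\{\tau,t\}$, outside a set of $b_i$-probability $\omega$ we have $|\sqrt X-\sqrt{\hat p}|\le\sqrt\lambda$. This implies
$$X+\lambda\asymp w,\qquad|X-\hat p|\le3\sqrt{\lambda w}.$$
Write $\mu_i=E_iX$ and $\sigma_i=\sigma_{b_i}(s'|z_t)$. Since $\omega^{1/k}\le\lambda$, we obtain $\mu_i+\lambda\asymp w$ and
$$\sigma_i\le2\big(E_i|X-\hat p|^k\big)^{1/k}\lesssim\sqrt{\lambda w}.$$
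Summing $\sigma_\tau^2/(\mu_\tau+\lambda)\lesssim\lambda$ over $s'$ proves the first claim.

If $k=2$, factoring $X-\mu_t$ gives
$$\sigma_t^2\lesssim w\,E_t(\sqrt X-\sqrt{\mu_t})^2+\omega.$$
The second replanning condition gives $\sigma_\tau^2\le4\sigma_t^2+\omega$. Divide by $\mu_\tau+\lambda\asymp w$, sum over $s'$, and use $S\omega/\lambda\le1/N$. □

*Proof of Lemma 3.* (a) Counts trigger at most $SA\log_2N$ plans. A variance trigger requires the variance of some entry to cross downward through $[h,2h]$ since the preceding plan, for an integer power of two $h\in(\omega/4,1]$. There are $O(S^2AL)$ choices of entry and $h$.

A posterior variance is a nonnegative supermartingale. After each such crossing, Ville's inequality bounds the probability of returning to $2h$ by $1/2$. A union bound shows that, with probability at least $1-\delta/5$, every choice has $O(L)$ crossings.

(b) The expected decrease in posterior entropy at step $t$ is
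$$E_t\,\mathrm{KL}\big(P_\theta(\cdot|z_t)\,\|\,P_{b_t}(\cdot|z_t)\big)\ge I_t.$$
Hence $E_t\sum_{j\ge t}I_j\le d\ln3$. Apply Lemma 8. □

*Proof of Theorem 1.* Let $\mathcal G_t$ be generated by $\theta$ and the history through $s_t$. Let $T$ be the first time at which a conclusion of Lemmas 1–3 is violated, using Lemma 3(b) only for the second bound. Then $T$ is a stopping time for $(\mathcal G_t)$, and $\Pr(T<\infty)\le4\delta/5$.

*Decomposing the loss.* Fix $t<T$. Let $t'$ be the first time after $t$ that is a planning time or equals $T$, possibly infinity. Let $\iota_j$ indicate that $j+1$ is such a time. Write
$$\langle f\rangle=E\Big[\sum_{t\le j<t'}\gamma^{j-t}f_j\ \Big|\ \mathcal G_t\Big].$$
Let $V$ be the current solution of (1). It takes values in $[0,H]$, and coverage gives $V\ge V_\theta^*$.

For $t\le j<t'$, put $p_j=P_\theta(\cdot|z_j)$, let $\tilde p_j$ be the maximizer in (1), and set $e_j=(\tilde p_j-p_j)\cdot V\ge0$. Then
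$$V(s_j)=R(z_j)+\gamma e_j+\gamma\,p_j\cdot V.\tag{3}$$
Telescoping gives
$$\langle R+\gamma e\rangle\le H,\qquad V^*_\theta(s_t)-V_t\le\langle e+H\iota\rangle.\tag{4}$$

*Total variance.* Let $v_j$ be the variance of $V$ under $p_j$. By (3), $V(s_j)^2-\gamma^2(p_j\cdot V)^2\le2H(R(z_j)+\gamma e_j)$. Therefore
$$\gamma^2v_j\le\gamma\,p_j\cdot V^2-V(s_j)^2+2H(R(z_j)+\gamma e_j).$$
Telescoping and using (4) gives $\langle v\rangle\le3H^2/\gamma^2\le12H^2$.

*One-step error.* Let $\psi=\sqrt{\tilde p_j+\lambda_j}-\sqrt{p_j+\lambda_j}$ and $x_j=\|\psi\|^2$. Coordinatewise, $\tilde p_j-p_j=2\psi\sqrt{p_j+\lambda_j}+\psi^2$. Center $V$ at $p_j\cdot V$ and apply Cauchy–Schwarz. For any $\kappa>0$,
$$e_j\le2\sqrt{x_j(v_j+S\lambda_jH^2)}+Hx_j\le\kappa(v_j+S\lambda_jH^2)+(\kappa^{-1}+H)x_j.$$
Taking $\kappa=\epsilon/(48H^2)$ yields
$$V^*_\theta(s_t)-V_t\le\frac\epsilon4+\Big\langle\epsilon S\lambda+\frac{49H^2}\epsilon x+H\iota\Big\rangle.\tag{5}$$

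*Counting mistakes.* Put $f_j=S\lambda_j\mathbf 1\{n_j<N\}$. Summing over pairs and dyadic counts gives $\sum_jf_j\lesssim S^2AL^2$. Set $q_j=f_j$ for the first bound and $q_j=I_j$ for the second.

Both $p_j$ and $\tilde p_j$ lie in the confidence set of the current plan. Lemma 2 therefore gives $x_j\lesssim\beta(q_j+SL/N)$. Also $S\lambda_j\le f_j+SL/N$. The terms involving $SL/N$ contribute $O(\beta SLH^3/(\epsilon N))$ to (5), which is at most $\epsilon/4$ by the choice of $N$.

A mistake at time $t<T$ thus implies $E[\sum_{j\ge t}\gamma^{j-t}y_j\mid\mathcal G_t]\ge1$, where
$$y_j=C\,\mathbf 1\{j<T\}\Big(f_j+\frac{\beta H^2}{\epsilon^2}q_j+\frac H\epsilon\iota_j\Big).$$
By the definition of $T$, we always have $\sum_jy_j\le U$ for a deterministic
$$U=\tilde O\big(\beta H^2\Gamma/\epsilon^2+S^2AH/\epsilon\big).$$
Here $\Gamma=S^2A$ for the first bound and $\Gamma=d$ for the second.

Summing over starting times, the conditional expected number of mistakes from any time until $T$ is at most $HU$. Lemma 8 bounds their number by $\tilde O(HU)$, except with probability $\delta/5$. □

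*Proof of Theorem 3.* Use the ring with the stated $K$ and with $d'=Mm$. Under a fixed policy, a site's *passage probability* is the probability of exiting through its corridor before taking action 0.

Suppose some ambiguous summary yields passage probability at most $2^{-K}$ at every site. Under its twin prior, the agent completes $\lceil B\rceil$ laps without an exit with probability at least $1-n\lceil B\rceil2^{-K}\ge1/2$, independently of $\theta$. Rewards before an exit are at most $1/2$. On each arrival at a site during these laps,
$$V_t\le H/2+H\sum_{l\ge0}\gamma^l2^{-K}\le H/2+\epsilon .$$
Lemmas 4 and 6 give at least $B$ mistakes with probability at least $3\delta/2$.

Otherwise, run the decoy prior. Consider a period between exits in which the posterior is ambiguous. The policy is fixed during this period, and the expected number of site visits is at most $n2^K$. The probability of exiting through a site with passage probability below $4^{-K}$ is therefore at most $n2^{-K}\le1/2$.

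Passage probabilities multiply along a corridor. So with probability at least $1/2$, the agent visits a corridor state from which it advances before taking action 0 with probability at least $1/4$. If $q$ is the probability of action 0 in that state, then
$$\frac{(1-q)\phi}{q+(1-q)\phi}\ge\frac14,\qquad\text{so}\qquad q\le3\phi.$$
The agent pulls and stays there with probability at least $1-4\phi$ per step. Every step there is a mistake, because its loss is at least
$$\frac{g(1-3\phi)}{1-\gamma(1-4\phi)}\ge\frac{g(1-3\phi)}{5\phi}>\epsilon.$$
The agent spends at least $1/(8\phi)$ steps there with probability at least $1/2$.

Each ambiguous period thus contains at least $H/(8K)$ mistakes with conditional probability at least $1/4$. Count a period as a success if this happens, or if ambiguity has already failed. The number of successes in $J$ periods dominates a Binomial$(J,1/4)$ variable. Since $J$ exceeds a large constant, there are at least $J/8$ successes with probability at least $7/8$. With Lemma 7, this gives $JH/(64K)\gtrsim B/K^5$ mistakes with probability at least $3/4$. □

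*Proof of Theorem 4.* Subtracting a constant from all rewards does not change the greedy actions, so assume $F(0)=0$. The start state moves with equal probability to one of two closed components. Each has at most $S/3$ states, and their priors are independent.

The first component is a ring on $\lfloor S/3\rfloor$ states with $K=1$. For each arm and each sign, with probability $\rho$ that arm has $x=-y=\pm\Delta$ in all its cells and all other parameters vanish. With the remaining probability, all parameters vanish. Every arm has mean bias zero and total variance
$$v=\frac{\rho\Delta^2}{2mH^2}\asymp\frac{\delta\epsilon^2}{S^2AH^4}.$$
If $F(v)<g$, every pull is strictly suboptimal in the mean MDP with bonus. An agent entering this component then never pulls. By Lemma 4, it makes infinitely many mistakes with overall probability at least $9\delta/2$.

The second component is a cycle of $n'=\lfloor S/6\rfloor$ layers. Each layer has two states with identical rewards and transitions. Action 0 pays $1/2$ and moves to the first state of the next layer. Every other action pays $1/2-g/2$ and splits between the two states of the next layer. The splitting probabilities are independent across layers and actions, with law Beta$(l,l)$ for $l=\lfloor1/(9v)\rfloor$.

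Suppose $F(v)\ge g$. After fewer than $l$ trials, an action's splitting probability has posterior mean in $[1/3,2/3]$. Its total variance is then at least $(4/9)/(3l)\ge v$. During the first $l(A-1)$ visits to a layer, some nonzero action therefore has bonus at least $g$, whenever the current plan was made.

The two states of the next layer have equal planning values, so this action is strictly preferred to action 0. The agent thus takes nonzero actions for its first $n'l(A-1)$ steps in this component. All but the last $\lceil H\rceil$ of these steps have loss at least $(g/2)H(1-\gamma^H)>\epsilon$. With probability $1/2$, the agent makes $\Omega(SA/v)=\Omega(S^3A^2H^4/(\delta\epsilon^2))$ mistakes. □
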